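# Age of Information in Blocking Systems without Feedback: Bursts, Renewal Sources, and Matching Lower Bounds for Low-Variance Log-Concave Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the average age of information of a single blocking server over all arrival processes that have rate at most $\lambda$ and use no feedback. Service times are i.i.d. and log-concave, with mean one and small standard deviation $\sigma$. We determine the minimum excess over the zero-wait age up to absolute constants for every $\lambda\ge1$. We also find the leading constant, as $\sigma\to0$, in two regimes. For $\ln(1/\sigma)\ll\lambda\ll\sigma^{-2}$, the minimum excess is asymptotic to $\sigma\sqrt{\ln(1/(\lambda\sigma^2))/(8\lambda)}$, and periodic bursts attain it. For $\lambda\gg\sigma^{-2}$, it is asymptotic to $1/(4\lambda)$, and deterministic interarrivals attain it. Every source with i.i.d. interarrival times has excess at least a constant times $\min(\sigma,1/\lambda)$, which can be larger than the minimum by an unbounded factor. For shifted exponential service with small $\sigma$, a source of rate at most two that sends its updates in pairs has a smaller age than every such source of rate at most $\sigma^{-0.49}$.

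## I. Introduction

A source that cannot see its server has to guess when the next update will be useful. If the server blocks arrivals while it is busy, an early update is lost and a late update leaves the server idle. Sending more updates helps, but each one has a cost. This paper asks how a given budget of updates should be placed in time.

The queueing analysis of the age of information (AoI) starts with [1]. Reference [2] treats the M/M/1/1 blocking system, and reference [3] treats M/G/1/1. Soysal and Ulukus [4] derive the average age for general i.i.d. interarrival times $Y$ and service times $S$. For log-concave $Y$, they state the upper bound

$$\Delta\le \frac{E[Y^2]}{2E[Y]}+\Delta_0,\qquad \Delta_0=\frac{E[S^2]}{2E[S]}+E[S]. \tag{1}$$

They conclude in favor of deterministic interarrivals, which minimize this bound at $\Delta_0+1/(2\lambda)$ [4, Corollaries 3 and 4]. This leaves open how far the age itself can be reduced, and by which arrivals. Our proofs do not use (1).

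References [5] and [6] study the age distribution of bufferless systems for given arrivals. Reference [7] asks when deterministic interarrivals minimize age among renewal sources, for FCFS, preemptive and infinite-server queues. In classical queueing, evenly spaced arrivals minimize delay at an exponential server [8], while [9] shows by examples that more regular renewal arrivals need not help a loss system. Age-optimal control with knowledge of the server state is studied in [10] and [11]. Schedules without feedback are optimized in [12] for an erasure channel and in [13] for transmissions with chosen blocklengths. We know of no earlier work that determines the optimal tradeoff between rate and age, over all sources without feedback, for a blocking server with general log-concave service.

We determine this tradeoff, up to constants, when $E[S]=1$, the standard deviation $\sigma$ is small, and $\lambda\ge 1$. Our first contribution is a lower bound for renewal sources. It shows that, within the model of [4], the best replacement for $1/(2\lambda)$ is $(1+o(1))/(4\lambda)$ when $\lambda\sigma\to\infty$.

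Our second contribution is a source that can do much better. It sends short bursts with a period slightly longer than the mean service time. The server locks onto the bursts, so the source can predict the departures without observing them.

Our main contribution is a matching lower bound for every source without feedback, including randomized and nonstationary ones. For $\ln(1/\sigma)\ll\lambda\ll\sigma^{-2}$, it matches the leading constant. The proof uses standard tools: the change-of-measure argument of large deviations, Lindeberg's replacement method, and the inequalities of Kingman [14] and Lorden [15].

## II. System Model

### A. Source and Server

Service times $S_0,S_1,\dots$ are i.i.d. with a log-concave density $f$, mean $1$ and standard deviation $\sigma\le1$. We write $X=S-1$.

A *source* is a random, locally finite, unbounded set $\mathcal A\subset[0,\infty)$ of arrival times. It contains $0$ and is independent of the service times. Let $A(T)$ be the number of arrivals in $[0,T]$. The *rate* of the source is $\limsup_T E[A(T)]/T$. A *renewal source* has i.i.d. interarrival times.

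Let $w(y)$ be the time from $y$ to the first arrival after $y$. Arrivals that find the server busy are discarded. Hence services start at the times

$$T_0=0,\qquad T_{n+1}=T_n+G_n,\qquad G_n=S_n+W_n,\qquad W_n=w(T_n+S_n).$$

The map $y\mapsto y+w(y)$ is nondecreasing. For fixed service times, a later start therefore leads to later subsequent starts. We call this *monotonicity*.

Asymptotic statements refer to sequences of systems with $\sigma\to0$, along which $f$ and $\lambda$ may vary. Time averages are taken before this limit. We write $a\sim b$ if $a/b\to1$. The letters $c$ and $C$ denote positive absolute constants.

### B. Excess Age and Idle Time

The age $\Delta(t)$ is $t$ minus the arrival time of the last delivered update, with $\Delta(t)=t$ before the first delivery. Let $I(T)$ be the idle time of the server in $[0,T]$. The average age and the idle fraction are

$$\Delta=\limsup_{T\to\infty}\frac1T E\int_0^T\Delta(t)\,dt,\qquad \varepsilon=\limsup_{T\to\infty}\frac{E[I(T)]}{T}.$$

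Put $\beta=(1+\sigma^2)/2$, so that $\Delta_0=1+\beta$. This is the age of the zero-wait policy, which uses feedback to start a new service at each departure. Zero-wait is optimal among nonpreemptive policies with feedback when $S\ge\beta$ almost surely [10].

We call $\Delta-\Delta_0$ the *excess age*. Its infimum over all sources of rate at most $\lambda$ is $\mathcal E(\lambda)$, and its infimum over renewal sources of rate at most $\lambda$ is $\mathcal E_{\rm ren}(\lambda)$.

For a renewal source, $\Delta=E[G^2]/(2E[G])+1$ [4]. Equivalently,

$$\Delta-\Delta_0=\frac{E[W(S-\beta+W/2)]}{1+E[W]}. \tag{2}$$

The same renewal-reward calculation applies to a periodic arrival pattern in steady state. For arbitrary sources we use the next lemma, which is proved in Section VI-A.

**Lemma 1.** *As $\sigma\to0$, every source satisfies $\Delta-\Delta_0\ge(\frac12-o(1))\,\varepsilon$, where the $o(1)$ term depends only on $\sigma$.*

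## III. Renewal Sources

We first bound what can be gained by choosing the interarrival distribution.

**Theorem 1.** *Consider a blocking system with log-concave service times. There are absolute constants $c,\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and $\lambda\ge1$,*

$$\mathcal E_{\rm ren}(\lambda)\ge c\min(\sigma,1/\lambda).$$

*If $\sigma\to0$ and $\lambda\sigma\to\infty$, then $\mathcal E_{\rm ren}(\lambda)\sim1/(4\lambda)$, and deterministic interarrivals attain this value asymptotically.*

Section VI-B contains the proof. The interarrival distribution is unrestricted, so the bound also covers renewal sources that produce clusters of arrivals.

## IV. General Sources

### A. Age for Burst Sources

The *burst source* with parameters $(m,h,\delta)$ is

$$\mathcal A=\{j(1+\delta)+ih:\ j\ge0,\ 0\le i<m\}.$$

Its rate is below $m$. Usually the server accepts one update from each burst. The accepted position within the burst performs a random walk, which the slack $\delta$ pushes toward the start of the burst. Occasionally the server misses a whole burst. Borrowing a term from phase-locked loops, we call this a *slip*. The following lemma, proved in Section VI-C, says when slips are negligible.

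**Lemma 2.** *Let $\sigma\to0$, $\delta\to0$, $mh\to0$ and $\delta\ge\sigma^2$. Put $J=h\lceil(X-\delta)/h\rceil$. Suppose that $\theta>0$ satisfies*

$$E[e^{\theta J}]\le1,\qquad \theta mh\to\infty,\qquad \theta e^{-\theta mh}\to0 .$$

*Then the excess age of the burst source is at most $(1+o(1))\delta/2$.*

Since $J\le X-\delta+h$, the first condition holds whenever

$$\delta\ge h+\theta^{-1}\ln E[e^{\theta X}]. \tag{3}$$

### B. Age for Intermediate Rates

Our main result shows that bursts are asymptotically optimal over a wide range of rates.

**Theorem 2.** *Consider blocking systems with log-concave service times such that $\sigma\to0$, $\lambda/\ln(1/\sigma)\to\infty$ and $\lambda\sigma^2\to0$. Then*

$$\mathcal E(\lambda)\sim\sigma\sqrt{\frac{\ln\big(1/(\lambda\sigma^2)\big)}{8\lambda}}, \tag{4}$$

*and burst sources with $m=\lfloor\lambda\rfloor$ and $h=\delta$ attain this value asymptotically.*

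The proof is in Section VI-D. The service distribution enters (4) only through its mean and variance.

The lower bound compares the server with many clocks that tick once every $1+v$ time units. A server with idle fraction well below $v$ must overtake many of these clocks. Each overtaking fails with some probability, and making that probability small requires many arrivals near the ticks of that clock. Counting these arrivals bounds the rate from below.

**Corollary 1.** *For log-concave service times, small $\sigma$ and $\lambda=1/\sigma$,*

$$\frac{\mathcal E_{\rm ren}(\lambda)}{\mathcal E(\lambda)}\ge\frac{c}{\sqrt{\sigma\ln(1/\sigma)}}.$$

This follows by dividing the bound of Theorem 1 by (4).

### C. Age for High Rates

The advantage of bursts disappears when the rate is much larger than $\sigma^{-2}$.

**Theorem 3.** *Consider blocking systems with log-concave service times such that $\sigma\to0$ and $\lambda\sigma^2\to\infty$. Then $\mathcal E(\lambda)\sim1/(4\lambda)$, and deterministic interarrivals attain this value asymptotically.*

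We prove this in Section VI-E. In this regime, the recommendation of [4] is asymptotically correct even among non-renewal sources.

### D. Age for All Rates

The next theorem, proved in Section VI-F, covers the transitions between regimes. It also covers low rates, where the tail of the service time matters.

**Theorem 4.** *Consider a blocking system with log-concave service times. Define $q$ by $\Pr(S>1+q)=\sigma^{1/\lambda}$, and let*

$$\Gamma(\lambda)=\begin{cases}\sigma+q, & 1\le\lambda<\ln(1/\sigma),\\[4pt] \sigma\sqrt{\dfrac1\lambda\ln\Big(1+\dfrac1{\lambda\sigma^2}\Big)}, & \lambda\ge\ln(1/\sigma).\end{cases}$$

*There are absolute constants $c,C,\sigma_0>0$ such that $c\,\Gamma(\lambda)\le\mathcal E(\lambda)\le C\,\Gamma(\lambda)$ for all $\sigma\le\sigma_0$ and $\lambda\ge1$.*

### E. Age for Shifted Exponential Service Times

In this special case, bursts of fixed size outperform renewal sources whose rate tends to infinity.

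**Corollary 2.** *Let $S$ be $1-\sigma$ plus an exponential random variable with mean $\sigma$. Fix an integer $m\ge2$ and $0<a<1-1/m$. For all small $\sigma$, some burst source of rate at most $m$ has a smaller average age than every renewal source of rate at most $\sigma^{-a}$.*

**Proof:** Fix a small $\gamma>0$ and let $\theta=(1-\gamma)/\sigma$. Choose $h$ so that $\theta mh=(1+\gamma)\ln(1/\sigma)$, and take equality in (3). Then $\delta=h+O(\sigma)$. By Lemma 2, the excess age is at most

$$\Big(\frac{1+\gamma}{1-\gamma}+o(1)\Big)\frac{\sigma\ln(1/\sigma)}{2m}.$$

For a renewal source, let $\tau=1-\sigma+\sigma z$ be the first arrival after time $1-\sigma$. Let $Y$ be the interarrival time that follows it. Then $W_0\ge\tau-S_0+Y\mathbf 1\{S_0>\tau\}$, and so

$$E[W_0\mid\tau]\ge\sigma(z-1)+e^{-z}E[Y]\ge\sigma\ln(E[Y]/\sigma)\ge(1-a)\sigma\ln(1/\sigma).$$

Since $\varepsilon=E[W]/(1+E[W])$, Lemma 1 gives an excess age of at least $(1-a-o(1))\sigma\ln(1/\sigma)/2$. The claim follows because $1-a>1/m$. ∎

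## V. Conclusions

For log-concave service times with small relative variance, we determined the minimum excess age without feedback up to constants, at every rate at or above the service rate. We found the leading constant at intermediate and high rates. Restricting the source to i.i.d. interarrivals can increase the excess age, or the rate needed for a given age, by an unbounded factor. The first of these factors concerns only the excess over zero-wait, which is a small part of the total age. We did not compute $\sigma_0$, or the leading constant when $\lambda\sigma^2$ is of order one or $\lambda=O(\ln(1/\sigma))$.

## VI. Appendix

The proofs use the facts (F1)–(F6) collected in Section VI-G. We write $f_j$ for the density of a sum of $j$ service times, and $f^{[u]}(s)=\sup_{|z|\le u}f(s+z)$.

### A. Proof of Lemma 1

We first relate the idle time to the gaps of the source.

**Lemma 3.** *For every source, $K\ge12$ and $0<u\le1$,*

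$$\Big(1+\frac{9Ku}{\sigma^2}\Big)E[I(T)]\ge\Big(1-\frac{12}K\Big)E\int_0^{T-1}\min(w(t),u)\,dt-4\Big\lceil \frac{K^2}{\sigma^2}\Big\rceil .$$

**Proof:** By conditioning, we may take $\mathcal A$ fixed. Put $\bar I=E[I(T)]$ and $N=\lceil K^2/\sigma^2\rceil$. Let $\pi$ be the sum of the laws of the $T_n$. Then $\rho=\pi*f$ is the departure intensity, and

$$\pi*f_j-\pi*f_{j+1}=f_j+\sum_{n\ge0}E\big[f_j(\cdot-T_{n+1})-f_j(\cdot-T_n-S_n)\big].$$

On $[0,T]$, both shifts may be truncated at $T$. By (F2), the right side has $L^1[0,T]$ norm at most $1+2\bar I/(\sigma\sqrt j)$. Summing over $j\le2N$ gives

$$\|\rho-\pi*f_{2N+1}\|_{L^1[0,T]}\le2N+8K\bar I/\sigma^2.$$

Let $\bar F(s)=\Pr(S>s)$ for $s\ge0$. This is a probability density with mean $\beta\le1$. The server is busy at time $t$ with probability $(\pi*\bar F)(t)$. Hence $\pi*\bar F*f_{2N}$ is within $2N+\bar I$ of the constant $1$ in $L^1[0,T]$. By (F1), (F2) and (F4), we also have pointwise

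$$|\pi*f_{2N}*(f-\bar F)|\le\|\pi*f_N\|_\infty\,\|f_N*(f-\bar F)\|_1\le\Big(1+\frac2K\Big)\frac4K\le\frac{12}K .$$

Thus $\rho\ge1-12/K-r$ on $[0,T]$, for a function $r\ge0$ with $\int_0^Tr\le4N+9K\bar I/\sigma^2$. Substituting this into $\bar I\ge\int_0^{T-1}\rho\min(w,u)$ proves the lemma. ∎

To prove Lemma 1, assume $\Delta<\infty$ and let $\nu=\min\{n:T_n\ge T\}$. Shorten the last idle period so that $T_\nu=\max(T,T_{\nu-1}+S_{\nu-1})$. This changes nothing before time $T$, and it gives $\sum_{n<\nu}W_n=I(T)$.

The area under the age curve up to time $T_\nu+S_\nu$ is at least $\sum_{n<\nu}(G_n^2/2+G_nS_{n+1})$. The part after time $T$ is at most $B(\Delta(T)+B)$, where $B=S_{\nu-1}+S_\nu$. By (F4), $E[\nu]\le T+2$, so Wald's equation gives $E[B^4]=O(T)$. Also $E[\Delta(T)^2]\le2E\int_0^T\Delta(t)dt=O(T)$. The expected area after $T$ is therefore $o(T)$.

Since $\sum_{n<\nu}G_n\ge T$ and $E[S^2/2-\beta S]=0$, we obtain

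$$E\int_0^T\Delta(t)\,dt-\Delta_0T\ge E\sum_{n<\nu}W_n(S_n-\beta+W_n/2)-o(T). \tag{5}$$

Because $W^2/2-W\ge-\min(W,1)$, each summand satisfies

$$W(S-\beta+W/2)\ge(1-\sqrt\sigma-\beta)W-\min(W,1)\mathbf 1\{S<1-\sqrt\sigma\}.$$

Let $f_-$ be the restriction of $f$ to $[0,1-\sqrt\sigma)$. The subtracted terms have expected sum at most $E\int_0^T(\pi*f_-)\min(w,1)$, where $\pi$ is computed given $\mathcal A$.

For small $\sigma$, (F1) shows that $f$ is nondecreasing up to $1-\sqrt\sigma/2$. Hence $\sup f_-\le2\sigma^{-1/2}e^{1-1/(2\sqrt\sigma)}$, and (F4) gives $\pi*f_-\le\sigma^3$. Lemma 3 with $K=24$ and $u=1$ now bounds the subtracted terms by $C\sigma E[I(T)]+o(T)$. Dividing (5) by $T$ gives

$$\Delta-\Delta_0\ge(1-\sqrt\sigma-\beta-C\sigma)\,\varepsilon. \qquad ∎$$

### B. Proof of Theorem 1

For deterministic interarrivals $h=1/\lambda$, we have $W\le h$. By (2) and (F6), the excess age is at most

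$$\frac h4\Big(1+\frac{2h}\sigma\Big)+h\Big(\sigma+\frac h2\Big).$$

This is $(1+o(1))/(4\lambda)$ when $\lambda\sigma\to\infty$.

For the lower bounds, we show that any sequence of renewal sources with excess age $o(\sigma)$ has excess age at least $(1-o(1))/(4\lambda)$. This gives the asymptotic statement. It also gives the uniform bound, whose failure would produce a sequence with excess age $o(\min(\sigma,1/\lambda))$.

By Lemma 1, such a sequence has $E[W]=\alpha^4\sigma$ with $\alpha\to0$. Let $b_1\le b_2$ be the endpoints of the interval $\{f\ge\alpha/\sigma\}$, and put $d=\alpha^2\sigma$. Chebyshev's inequality at distance $\sigma/\sqrt\alpha$ gives $\Pr(S\notin[b_1,b_2])\le\alpha+2\sqrt\alpha$.

Let $b\in[b_1,b_2-d]$. Since $w(b)\le d+w(s)$ for $s\in[b,b+d]$, and $E[W]=\int f(s)E[w(s)]\,ds$, we have

$$E[w(b)]\le d+\frac{\sigma E[W]}{\alpha d}\le2\alpha\sigma.$$

Wald's equation gives $E[A(t)]=(t+E[w(t)])/E[Y]$ for every $t\ge0$. Thus an interval of length $x$ inside $[b_1,b_2-d]$ contains at most $\lambda(x+2\alpha\sigma)$ arrivals on average.

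Put $u=2E[W]\le d$. Integrating over the level sets of $f^{[u]}$ and using (F3),

$$E\sum_{a\in\mathcal A\cap[b_1,b_2-d]}f^{[u]}(a)\le\lambda(1+2u/\sigma+2\alpha).$$

Now apply (F5) to the restriction of $f$ to $[b_1,b_2-2d]$. This yields

$$E[W]\ge(2-o(1))E[W]-(2+o(1))\lambda E[W]^2.$$

Hence $\lambda E[W]\ge\frac12-o(1)$, and Lemma 1 completes the proof. ∎

### C. Proof of Lemma 2

The position of an accepted update within its burst is a finite Markov chain. It suffices to bound (2) under the stationary law of each recurrent class. Let $y$ and $y'$ be consecutive positions. There are three kinds of steps.

- *Exceptional:* $|X|>\sqrt\sigma$. By (F1), this event has probability $o(\sigma^2)$, and it contributes $o(\sigma^2)$ to $E[|X|]$.
- *Regular:* $|X|\le\sqrt\sigma$ and $y+J<mh$. The next burst is used, $y'=(y+J)^+$, and $(y+J)^-\le W\le h+\delta+\sqrt\sigma$.
- *Slip:* $|X|\le\sqrt\sigma$ and $y+J\ge mh$. Exactly one burst is missed, and $y'=0$.

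Let $s$ be the probability of a slip. Stationarity and $E[e^{\theta J}]\le1$ give $E[e^{\theta y'}-e^{\theta(y+J)}]\ge0$. The difference inside this expectation is at most $\theta W$ on regular steps, $1-e^{\theta mh}$ on slips, and $e^{\theta mh}$ on exceptional steps. Therefore

$$s\le\frac{\theta E[W]}{e^{\theta mh}-1}+o(\sigma^2)=o(E[W])+o(\sigma^2).$$

The variable $G-y'+y$ has mean $1+E[W]$. It equals $1+\delta$ on regular steps and $2(1+\delta)$ on slips, and it never exceeds $S+3$. Thus $E[W]\le\delta+2s+o(\sigma^2)$. It follows that $E[W]\le(1+o(1))\delta$ and $s=o(\delta)$.

Finally, $W\le2$ always, and $|X|+W=o(1)$ on regular steps. By (2), the excess age is at most

$$E\big[W(\tfrac12+|X|+\tfrac W2)\big]\le(\tfrac12+o(1))E[W]+Cs+o(\sigma^2)\le(1+o(1))\frac\delta2 . \qquad ∎$$

### D. Proof of Theorem 2

Put $\chi=\lambda\sigma^2$ and

$$\varepsilon_*=\sigma\sqrt{\frac{\ln(1/\chi)}{2\lambda}}.$$

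The right side of (4) is $\varepsilon_*/2$. The hypotheses give $\varepsilon_*/\sigma\to0$, $\lambda\varepsilon_*\to0$ and $\varepsilon_*/\sigma^2=\chi^{-1/2+o(1)}$. Fix $\gamma\in(0,\frac14]$.

**Step 1: The upper bound.** Take $m=\lfloor\lambda\rfloor$, $h=\delta=(1+\gamma)\varepsilon_*$ and $\theta=(1-\gamma)\delta/\sigma^2$. By (F6), $E[J]\le-(\frac12-o(1))\delta$. Moreover, $E[J^2]\sim\sigma^2$ and $\theta\sigma\to0$. A Taylor expansion, justified by (F1), gives

$$E[e^{\theta J}]\le1-\theta\delta(\gamma/2-o(1))\le1.$$

Next, $\theta mh\sim\frac12(1-\gamma)(1+\gamma)^2\ln(1/\chi)$, and $(1-\gamma)(1+\gamma)^2>1$. Hence $\theta e^{-\theta mh}\to0$. Lemma 2 bounds the excess age by $(1+\gamma+o(1))\varepsilon_*/2$, and $\gamma$ is arbitrary.

**Step 2: Counting the clocks that the server overtakes.** We state this step in a form that also serves for Theorem 4. Fix an integer $k\ge1$. Let $v\to0$ satisfy $\Theta:=v/\sigma^2\to\infty$ and $v\le\sigma\ln\Theta$. Put

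$$N=k\Big\lfloor\frac1{2kv}\Big\rfloor,\qquad \ell=\Theta^{\gamma-1}.$$

Let $\kappa>0$, and let $p_0,\dots,p_{k-1}$ be probability densities with second moments $o(1)$ and finite third moments. None of these may depend on $\mathcal A$. Define the cost of a clock started at time $b$ by

$$\Lambda(b)=\kappa\sum_{j=0}^{N/k-1}\sum_{i=0}^{k-1}\sum_{a\in\mathcal A}p_i\big(a-b-jk(1+v)-i-1\big).$$

The *holding property* is the following statement, required uniformly over fixed arrival sets, real $b$, and $0\le j_0\le N/k$. If a service starts at any time at least $b+j_0k(1+v)$, number it $j_0k$. Then, with conditional probability at least $\exp(-(1+o(1))(\Lambda(b)+1))$,

$$T_{jk}\ge b+jk(1+v)-\ell\qquad\text{for all } j_0\le j\le N/k. \tag{6}$$

**Lemma 4.** *If the holding property is satisfied, every source of rate at most $\lambda$ has*

$$\varepsilon\ge(1-o(1))\,v-(1+o(1))\frac{\kappa\lambda}{(1-2\gamma)\ln\Theta}.$$

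**Proof:** Condition on $\mathcal A$ and on the past at a service start $T_n=t$. For $0\le j\le N/k$, let

$$x_j=T_{n+jk}-t-jk(1+v).$$

Call a decrease $x_j-x_{j+1}>\ell$ a *jump*. We have $\ell/v\ge\Theta^\gamma/\ln^2\Theta\to\infty$, so a jump requires some $X<-\ell/(2k)$. Also, $N\le\Theta(\ell/\sigma)^2$ and $\ell/\sigma\ge\Theta^\gamma/\ln\Theta$. By (F1), the probability of any jump is $o(1)$.

Put $L=(1-2\gamma)\ln\Theta$ and

$$\mathcal G=\{r\in[-\tfrac12,0]:\Lambda(t+r)\le L\}.$$

For $b=t+r$ with $r\in\mathcal G$, the holding probability is at least $p=\Theta^{-1+2\gamma-o(1)}$. Call an integer $i\ge0$ *good* if $(-(i+1)\ell,-i\ell]$ meets $\mathcal G$. Let $B_i$ be the event that $x_j\le-(i-1)\ell$ for some $j$, with no jump up to the first such $j$. These events decrease in $i$.

On $B_i$, the position at that first time is at least $-i\ell$. If $i$ is good, the position then stays above $-(i+2)\ell$ with conditional probability at least $p$. Hence $\Pr(B_{i+3})\le(1-p)\Pr(B_i)$ for good $i$, and telescoping gives

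$$\sum_{i\text{ good}}\Pr(B_i)\le 3/p.$$

Let $R=\min\big(\frac12,(-x_{N/k})^+\big)$. Split $[-R,0]$ into its parts outside and inside $\mathcal G$. Markov's inequality bounds the first part. If there is no jump, the second part has length at most $\ell\sum_{i\text{ good}}\mathbf 1_{B_i}$. Since $\ell/p\to0$,

$$E[R]\le\frac1L\int_{-1/2}^0\Lambda(t+r)\,dr+o(1).$$

Define $\widehat W_n=\min(\frac12,W_n+\dots+W_{n+N-1})$. Let $M$ be the sum of the $N$ centered service times in this window. We have $x_{N/k}=M+\sum_{i<N}W_{n+i}-vN$ and $vN\le\frac12$, so $\widehat W_n\ge vN-R-|M|$. Moreover, $E[|M|]\le\sigma\sqrt N\le\Theta^{-1/2}$ and $vN\to\frac12$. Therefore

$$E[\widehat W_n\mid\mathcal A,S_0,\dots,S_{n-1}]\ge(1-o(1))vN-\frac1L\int_{-1/2}^0\Lambda(T_n+r)\,dr. \tag{7}$$

We sum (7) over all $n$ with $T_n\le T$. The expected number of such indices is at least $T-E[I(T)]$. Each idle period is counted at most $N$ times, and at most $N$ windows extend past $T$. Hence $\sum\widehat W_n\le NI(T)+N$.

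For the last term in (7), take $\zeta_i$ with density $p_i$, independent of the system, and let $\Xi=\max_i|\zeta_i|$. The $N$ numbers $jk(1+v)+i+1$ lie in $[0,N(1+v)]$ and are at least $1$ apart. An interval of length $\frac12+2\Xi$ contains at most $1+4\Xi$ of them. Thus

$$\int_{-1/2}^0\Lambda(t+r)\,dr\le\kappa\sum_{a\in\mathcal A}E_\Xi\Big[(1+4\Xi)\,\mathbf 1\{-\tfrac12-\Xi\le a-t\le N(1+v)+\Xi\}\Big].$$

By (F4), the expected sum of these integrals over $t=T_n\le T$ is at most

$$\kappa\, E\big[(1+4\Xi)\,(N(1+v)+2\Xi+3)\,A(T+N(1+v)+\Xi)\big].$$

Divide by $NT$, let $T\to\infty$, and use $E[\Xi^2]=o(1)$. The result is

$$\varepsilon\ge(1-o(1))v(1-\varepsilon)-(1+o(1))\kappa\lambda/L.$$

Since $v\to0$, this proves the lemma. ∎

**Step 3: Slowing the server over one block.** To verify the holding property, we bias service times upward, but only where arrivals are dense. Where arrivals are sparse, idle time already slows the server. Let $P$ be the original law of the service times, and let $D(\cdot\|\cdot)$ denote relative entropy.

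**Lemma 5.** *There are $k$, $u_0$ and $C_\gamma$, depending only on $\gamma$, with the following property for $0<u\le u_0\sigma$. There is a random variable $Z$ with*

$$E[Z]\ge(1-\gamma)ku,\qquad E[e^{|Z|/(C_\gamma\sigma)}]\le C_\gamma,$$

*such that, for every fixed $\mathcal A$ and real $y$, some law $Q_y$ of $(S_1,\dots,S_k)$ and some function $U$ of these times satisfy:*

1. *If the first of these services starts at or after $y$, the service following the last one starts at or after $y+k+U$.*
2. *Under $Q_y$, the variable $U$ stochastically dominates $Z$.*
3. *With expectations taken under $P$,*

$$D(Q_y\|P)\le(1+\gamma)\frac{4u^3}{27\sigma^2}\sum_{i=0}^{k-1}\sum_{a\in\mathcal A}E\big[f^{[2ku]}(a-y-S_1-\dots-S_i)\big].$$

**Proof:** Constants in $O(\cdot)$ may depend on $k$ and $\gamma$. We choose $k$ first and $u_0$ afterwards.

Define $y_0=y$ and

$$y_i=y_{i-1}+S_i+V_i,\qquad V_i=\min(w(y_{i-1}+S_i),2u).$$

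Let $U_i=y_i-y-i$ and $U=U_k$. Monotonicity gives property 1.

Put

$$d(t)=\sum_{a\in\mathcal A}f^{[2u]}(a-t),\qquad \eta(t)=\Big(u-\frac1{2d(t)}\Big)^+ .$$

Then

$$E_P[\min(w(t+S),2u)]\ge u-\eta(t),\qquad \eta(t)^2\le\tfrac8{27}u^3d(t). \tag{8}$$

The first inequality is (F5) at the truncation level $\min(2u,1/d(t))$. The second follows from $\max_{0\le h\le2u}h(u-h/2)^2=8u^3/27$.

Clip $X$ at a large multiple of $\sigma$, center it and normalize it. By (F1), this gives a nondecreasing function $g$ with

$$E[g(X)]=0,\quad E[Xg(X)]=1,\quad E[g(X)^2]\le\frac{1+\gamma/2}{\sigma^2},\quad \sup|g|=O(1/\sigma).$$

Under $Q=Q_y$, let $S_i$ have conditional density $f(s)\big(1+\eta(y_{i-1})g(s-1)\big)$.

All likelihood ratios are $1+O(u/\sigma)$. The conditional relative entropy of step $i$ is therefore at most $\frac12(1+O(u/\sigma))\,\eta(y_{i-1})^2E[g(X)^2]$. Also, $0\le y_i-y-S_1-\dots-S_i\le2iu$. The chain rule and (8) now give property 3.

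For property 2, let $M_j$ be a sum of $j$ independent copies of $X$ under $P$. Fix $z$ and put $\Phi_j(x)=P(x+M_j>z)$. Then

$$Q(U>z)-P(M_k>z)=\sum_{i=1}^kE_Q\big[\Phi_{k-i}(U_i)-\Phi_{k-i+1}(U_{i-1})\big].$$

Given the past, write $j=k-i$, $x=U_{i-1}$ and $\eta=\eta(y_{i-1})$. The conditional value of the $i$th term is

$$E_Q[\Phi_j(x+X+V_i)-\Phi_j(x+X)]+\eta\,E_P[g(X)\Phi_j(x+X)]. \tag{9}$$

Both parts of (9) are nonnegative, because $g$ and $\Phi_j$ are nondecreasing.

For $j\ge2$, (F2) shows that $\Phi_j'$ has Lipschitz constant $5/(\sigma^2j)$. Expanding around $x$, we find that (9) is at least

$$(E_Q[V_i]+\eta)\,\Phi_j'(x)-\frac{Cu}{\sigma j}.$$

Here $C$ is absolute, since $E_Q[|X|]\le2\sigma$ and $E_P[|g(X)|X^2]\le C\sigma$. By (8), $E_Q[V_i]+\eta\ge u-O(u^2/\sigma)$.

Let $\varphi$ be the density of $M_{k-1}$. The variable $U_{i-1}$ is within $2ku$ of the sum of the first $i-1$ centered service times. Hence

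$$E_Q[\Phi_j'(U_{i-1})]\ge E_P[\Phi_j'(M_{i-1})]-O(u/\sigma^2)=\varphi(z)-O(u/\sigma^2).$$

Summing over $i$, we obtain, uniformly in $\mathcal A$, $y$ and $z$,

$$Q(U>z)-P(M_k>z)\ge\Big((k-2)u\varphi(z)-\frac{Cu\ln k}\sigma-O(u^2/\sigma^2)\Big)^+. \tag{10}$$

Let the tail function of $Z$ be the right-continuous version of $\inf_{\mathcal A,y}Q_y(U>z)$. Property 2 holds by construction. This tail lies between $P(M_k>z)$ and $2P(M_k+2ku>z)$, which gives the exponential moment bound.

Finally, $E[Z]$ is the integral of the difference between the tails of $Z$ and $M_k$. Integrate (10) over $|z|\le k^{3/4}\sigma$ and use Chebyshev's inequality:

$$E[Z]\ge(k-2)(1-k^{-1/2})u-2Ck^{3/4}u\ln k-O(u^2/\sigma).$$

This is at least $(1-\gamma)ku$ if $k$ is large and $u_0$ is small. ∎

**Step 4: The holding property and the lower bound.** Take $v=\frac32\varepsilon_*$ and $u=v/(1-2\gamma)$, with $k$ and $Z$ from Lemma 5. The conditions on $v$ in Step 2 hold, and $E[Z]-kv\ge\gamma kv$. A Taylor expansion gives $E[e^{-\theta(Z-kv)}]\le1$ for $\theta=c_\gamma\Theta$, where $c_\gamma>0$ depends only on $\gamma$.

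For i.i.d. copies $Z_j$ of $Z$, consider the stationary Lindley recursion

$$\xi_{j+1}=(\xi_j+kv-Z_j)^+. \tag{11}$$

Kingman's inequality [14] gives $\Pr(\xi_j>x)\le e^{-\theta x}$.

Split the indices $j\le N/k$ into $O(\Theta)$ stretches of length $\lceil\sigma^2/v^2\rceil$. Within a stretch, $\xi_j$ rises by at most twice the largest absolute centered partial sum of the $Z_j$. Moreover, $\ln E[e^{\pm\theta(Z-E[Z])}]=O(v^2/\sigma^2)$. By Doob's inequality, $\xi_j$ exceeds $\ell$ in a given stretch with probability $O(e^{-\theta\ell/3})$. Since $\theta\ell=c_\gamma\Theta^\gamma$,

$$\Pr\Big(\max_{j\le N/k}\xi_j>\ell\Big)=o(1). \tag{12}$$

Now fix $\mathcal A$, $b$ and $j_0$, and construct a law $\mathbb Q$ as follows. Draw $\xi_{j_0}$ from the stationary law. In block $j\ge j_0$, put

$$b_j=b+jk(1+v)-\xi_j$$

and draw the $k$ service times from $Q_{b_j}$. By property 2, a randomized quantile coupling produces $Z_j\le U$ whose conditional law, given the earlier blocks, is that of $Z$. Update $\xi_j$ by (11).

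Under $\mathbb Q$, the sequence $(\xi_j)$ is the stationary recursion. Since $b_{j+1}\le b_j+k+Z_j$, property 1 gives $T_{jk}\ge b_j$ by induction. By (12), the event $B$ in (6) has $\mathbb Q(B)=1-o(1)$.

Define $\mathbb P$ with the same initial law and coupling rule, but with service times drawn from $P$. The chain rule and property 3 give $D(\mathbb Q\|\mathbb P)\le\Lambda(b)$, with

$$\kappa=(1+\gamma)\frac{4u^3}{27\sigma^2}\,\|f^{[2ku]}\|_1 .$$

Here $p_i$ is the density of the independent sum $X^*+M_i-\xi$, where $\xi$ is stationary and $X^*$ has density proportional to $f^{[2ku]}(1+\cdot)$. By (F1) and (F3), $\|f^{[2ku]}\|_1\to1$. Each $p_i$ has exponential tails and second moment $O(\sigma^2+\Theta^{-2})$.

The data processing inequality gives

$$D(\mathbb Q\|\mathbb P)\ge\mathbb Q(B)\ln\frac1{\mathbb P(B)}-\ln2,$$

which proves the holding property.

We have $\ln\Theta\sim\frac12\ln(1/\chi)=\lambda\varepsilon_*^2/\sigma^2$. Lemma 4 therefore yields

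$$\varepsilon\ge\Big(\frac32-\frac{1+\gamma}{2(1-2\gamma)^4}-o(1)\Big)\varepsilon_* .$$

Letting $\gamma\to0$ and applying Lemma 1 proves (4). ∎

### E. Proof of Theorem 3

The upper bound is part of Theorem 1. For the lower bound, take $u=1/\lambda$. By (F5),

$$\int_0^{T-1}\min(w,u)\ge u(T-1)-\frac{u^2}2A(T).$$

Lemma 3 then gives, for every source of rate at most $\lambda$,

$$\Big(1+\frac{9K}{\lambda\sigma^2}\Big)\varepsilon\ge\Big(1-\frac{12}K\Big)\frac1{2\lambda}.$$

Take $K=\sqrt{\lambda\sigma^2}$ and apply Lemma 1. ∎

### F. Proof of Theorem 4

It suffices to rule out a sequence with $\sigma\to0$ along which $\mathcal E/\Gamma$ tends to $0$ or to $\infty$. We pass to subsequences freely. Write $\chi=\lambda\sigma^2$ and $m=\lfloor\lambda\rfloor\ge\lambda/2$.

**Case $\lambda\ge\ln(1/\sigma)$.** We may assume that $\chi\to0$ or that $\chi$ is bounded away from zero. The product $\lambda\Gamma(\lambda)=\sqrt{\chi\ln(1+1/\chi)}$ increases with $\lambda$.

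Suppose that $\mathcal E/\Gamma\to0$. Choose $K\to\infty$ so slowly that $K\mathcal E/\Gamma\to0$, and also $K\chi\to0$ if $\chi\to0$. Theorem 2 or Theorem 3 applies at the rate $K\lambda$. Hence

$$\mathcal E(\lambda)\ge\mathcal E(K\lambda)\ge\frac{\Gamma(K\lambda)}5\ge\frac{\Gamma(\lambda)}{5K},$$

which is a contradiction.

For the upper bound, deterministic interarrivals suffice when $\chi$ is bounded away from zero. If $\chi\to0$, put

$$z=\sqrt{\ln(1/\chi)/\lambda}\le\sqrt2,\qquad \theta=\frac z{4\sigma},\qquad h=8\sigma z,$$

and take equality in (3). By (F1), $\delta=O(\sigma z)$. We have $\theta mh\ge\ln(1/\chi)$ and $\delta\ge\sigma^2$. Both $mh$ and $\theta\chi$ are $O(\sqrt{\chi\ln(1/\chi)})$. Lemma 2 gives $\mathcal E=O(\Gamma)$.

**Case $1\le\lambda<\ln(1/\sigma)$.** Let $H(x)=-\ln\Pr(X>x)$, which is convex, and put $z=\ln(1/\sigma)/\lambda\ge1$. Then $H(q)=z$, and (F1) gives $0\le q\le\sigma(1+z)$.

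For the upper bound, put $\bar q=q+2\sigma$ and $\theta=z/(4\bar q)$. Chebyshev's inequality gives $H(-2\sigma)\le z/2$. By convexity, $H(q+s)\ge2\theta s$ for $s\ge0$, and so $E[e^{\theta(X-q)}]\le2$.

Thus (3) holds with $h=16\bar q$ and $\delta=21\bar q$. Moreover, $\theta mh\ge2\ln(1/\sigma)$, $\theta\le\ln(1/\sigma)/\sigma$ and $mh\to0$. Lemma 2 gives $\mathcal E=O(\sigma+q)$.

For the lower bound, the first case gives $\mathcal E(\lambda)\ge\mathcal E(\ln(1/\sigma))\ge c\sigma$. We may therefore assume $q/\sigma\to\infty$, which implies $z\to\infty$. We apply Lemma 4 with $k=1$, $\gamma=\frac14$ and $v=q/4$. These choices satisfy $\Theta\ge1/\sigma$ and $v\le\sigma\ln\Theta$.

Suppose a service starts at or after $y$. Let $a$ be the last arrival before $y+1+v$. The next service starts at or after $y+1+v$ provided that $y+S>a$, which has probability $e^{-H(a-y-1)}$. If there is no such arrival, no condition is needed. Multiplying these probabilities proves the holding property with

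$$\kappa\,p_0(x)=H(x)\mathbf 1\{x\le v\}.$$

For $x\le0$, (F1) gives $H(x)\le e\Pr(X\le x)$. It also gives $c\le H(0)\le1$. Hence $\kappa\ge cv$, and $p_0$ has second moment $O(v^2)$. By convexity, $H(v)\le1+z/4$, so

$$\kappa\le C\sigma+v(1+z/4)=(\tfrac14+o(1))vz.$$

Since $z\lambda\le\ln\Theta$, Lemma 4 gives $\varepsilon\ge(\frac12-o(1))v$. Lemma 1 completes the proof. ∎

### G. Log-Concavity and Renewal Estimates

**(F1)** Convolutions and tail functions of log-concave densities are log-concave. In particular, each $f_j$ is unimodal. By [16, Section 5],

$$\sup f_j\le\frac1{\sigma\sqrt j},\qquad \Pr(|X|>t\sigma)\le e^{1-t},\qquad \frac1e\le\Pr(X>0)\le1-\frac1e .$$

A mode of a unimodal distribution is within $\sqrt3$ standard deviations of its mean [17].

**(F2)** By unimodality and (F1),

$$\|f_j(\cdot+y)-f_j\|_1\le\frac{2|y|}{\sigma\sqrt j}.$$

For $j\ge2$, writing $f_j=f_{\lfloor j/2\rfloor}*f_{\lceil j/2\rceil}$ shows that $f_j$ has Lipschitz constant at most $5/(\sigma^2j)$.

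**(F3)** The superlevel sets of $f^{[u]}$ are those of $f$, widened by $u$ on each side. Hence $f^{[u]}$ is unimodal and $\|f^{[u]}\|_1\le1+2u/\sigma$.

**(F4)** Lorden's inequality [15] states that the expected overshoot of a renewal process with increments $S$ is at most $E[S^2]/E[S]$. Service starts are separated by at least the service times. Given $\mathcal A$, an interval of length $x$ therefore contains at most $x+2$ starts on average. Integrating over level sets gives, for unimodal $\phi\ge0$,

$$E\sum_n\phi(T_n)\le\int\phi+2\sup\phi.$$

**(F5)** For $\phi\ge0$ and $u>0$,

$$\int\phi\,\min(w,u)\ge u\int\phi-\frac{u^2}2\sum_{a\in\mathcal A}\ \sup_{[a-u,a]}\phi .$$

This follows by integrating $(u-w(y))^+\le\sum_a(u-a+y)\mathbf 1\{a-u\le y<a\}$ against $\phi$.

**(F6)** Rounding $S$ up to any grid of spacing $h$ adds at most $\frac h2(1+2h/\sigma)$ to its mean. Indeed, each cell contributes at most $h^2/2$ times the supremum of $f$ on that cell. These contributions sum to at most $\frac h2\|f^{[h]}\|_1$.

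## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" IEEE INFOCOM, 2012.

[2] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] E. Najm, R. Yates, and E. Soljanin, "Status updates through M/G/1/1 queues with HARQ," IEEE ISIT, 2017.

[4] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," arXiv:1905.13743, version of May 2019.

[5] J. P. Champati, H. Al-Zubaidy, and J. Gross, "On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds," arXiv:1905.04068.

[6] G. Kesidis, T. Konstantopoulos, and M. Zazanis, "The distribution of age-of-information performance measures for message processing systems," arXiv:1904.05924.

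[7] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371.

[8] B. Hajek, "The proof of a folk theorem on queuing delay with applications to routing in networks," *J. ACM*, vol. 30, 1983.

[9] S.-C. Niu, "A single server queueing loss model with heterogeneous arrival and service," *Oper. Res.*, vol. 28, 1980.

[10] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624.

[12] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: With and without feedback," arXiv:1808.05141.

[13] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231.

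[14] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.

[15] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[17] N. L. Johnson and C. A. Rogers, "The moment problem for unimodal distributions," *Ann. Math. Statist.*, vol. 22, 1951.
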